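# Stalling under a Step Oracle: Arbitrary Ties, Largest Pivot, and Least Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd showed that the simplex algorithm can be made finite when the blocking constraint at each pivot is supplied by an oracle that the pivot rule does not control. We ask how many pivots the best rule then needs at one vertex with $m$ active constraints in $n$ variables. For $m\ge 20(n-1)$ the answer, in the worst case over programs, starting bases and oracles, is $(\Theta(m/n))^{n-1}$. The lower bound is attained at an optimal vertex and holds even if nonimproving pivots are allowed.

For rules that use improving edges we also construct hard nonoptimal vertices. At these an adversarial oracle forces $2^{n-1}$ pivots with $O(n^4)$ constraints, the largest pivot oracle forces $\Omega(m^{n-1})$ pivots in each fixed dimension, and the least index oracle forces $\Omega(m^{n/2})$ pivots in each fixed even dimension. Letting the dimension grow shows that no such rule has a polynomial bound on stalling under either of these two standard ratio tests.

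## 1 Introduction

A pivot at a degenerate vertex involves two choices: an edge to try, and one of the active constraints that block it. Boyd (1991) observed that in combinatorial linear programs the second choice is often made by a separation routine. He gave two procedures, steepest ascent and closest ascent, that terminate whichever blocking constraint this oracle returns. The parametric rule of Magnanti and Orlin (1988) allows the same freedom. These results establish finiteness but do not measure the cost of giving up the second choice.

A rule that makes both choices, and is allowed enough computation, need not stall. Kukharenko and Sanità (2023) showed that in dimension $n$ at most $n$ degenerate pivots suffice to leave a vertex or reach an optimal basis. On the negative side, long or infinite runs are known for particular rules (Klee and Minty, 1972; Avis and Chvátal, 1978; Cunningham, 1979; Hall and McKinnon, 2004) and for classes of rules (Black, 2024; Disser, Loho, Maat, and Mosis, 2025).

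Bounds valid for every rule can be obtained from diameters. Baligács, Disser, and Mosis (2026) report a recent disproof of the polynomial Hirsch conjecture. A long shortest path on a simple polytope can be moved to a degenerate vertex by setting the right-hand side to zero and letting the oracle follow the original ratio test. With $m$ constraints this approach can never give more than $m^{O(\log n)}$ pivots, whether or not the pivots must be improving (Kalai, 1992; Kalai and Kleitman, 1992).

In this paper we show that an oracle can force far more. Up to a factor $2^{O(n)}$, it can force as many pivots as there are sets of $n-1$ constraints. For all $n\ge2$ and $K\ge1$ we construct programs and starting bases as follows.

| Oracle | Vertex | Constraints, at most | Pivots, at least |
|---|---|---|---|
| adversarial (Theorem 1) | optimal | $(8K+4)(n-1)$ | $K^{n-1}$ |
| adversarial (Theorem 3) | nonoptimal | $2Kn^4$ | $K^{n-1}$ |
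| largest pivot (Theorem 4) | nonoptimal | $Kn2^n$ | $K^{n-1}$ |
| least index, $n$ even (Theorem 5) | nonoptimal | $K(n+1)!$ | $K^{n/2}$ |

Each bound holds for every sequence of improving edges, so it applies to rules that are randomized or that know the program and the oracle in advance. The first holds for arbitrary edges. The last two oracles break ties in the ways familiar from Harris (1973) and Bland (1977), and there the scaling or the order of the rows is part of the construction.

The last two bounds become superpolynomial while $2^n\le m$. In that range all polytopes have polynomial diameter (Larman, 1970). We also transfer the first bound to the cone of cycle inequalities, one of Boyd's motivating examples, and the other three to steepest ascent.

## 2 Background

Only the active constraints matter, so we consider

$$(P)\qquad \max\ cx\quad\text{s.t.}\quad Ax\le0$$

at the origin, where $A$ is $m\times n$ of rank $n\ge2$. A *basis* is a set of $n$ linearly independent rows. The *edge releasing* a basic row $a$ is the direction $\gamma$ with $a\gamma<0$ on which the other basic rows vanish. It is *improving* if $c\gamma>0$.

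**Problem STEP:** Given $\gamma$, return a row $a$ with $a\gamma>0$ or report that there is none.

**Algorithm Simplex**

*Given:* A basis, a pivot rule, and an oracle for problem STEP.

*Purpose:* Find a feasible improving edge or an optimal basis.

1. If no edge is improving, stop; the basis is optimal. Otherwise the rule selects an improving edge $\gamma$.
2. Call the oracle on $\gamma$. If no row is returned, stop; $\gamma$ is feasible.
3. Pivot by replacing the released row with the returned row, and go to step 1.

An adversarial oracle may remember earlier calls, and so knows the current basis. Infinite runs satisfy all of our lower bounds, so in proving these bounds we assume that the run is finite.

Throughout, $D=n-1$. In the constructions $x=(x_0,\dots,x_D)$ and $cx=x_0$. A *form* is an affine function $h(y)=\beta+\alpha y$ on $\mathbb R^D$, and it stands for the constraint $\beta x_0+\alpha(x_1,\dots,x_D)\ge0$. A *frame* is a set $F$ of $D$ forms with linearly independent gradients, and its *apex* $y_F$ is their common zero. A system of forms is *satisfiable* if all of them are nonnegative at some point. This is equivalent to the origin being nonoptimal.

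**Lemma 1**

1. *An improving edge is a positive multiple of $(1,y_F)$, where $F$ is the frame of retained forms. The released form is positive at $y_F$, and the oracle may return exactly the forms that are negative at $y_F$.*
2. *Let the returned form be $h=h(y_F)+\sum_{f\in F}\mu_f f$. The improving edges of the new basis are those releasing an $f\in F$ with $\mu_f>0$.*
3. *If the system is satisfiable then some $\mu_f$ is positive.*

**Proof.** Scale the edge so that $x_0=1$. Linearly independent forms with a common zero have independent gradients, and (1) follows. For (2), homogenize the identity $|h(y_F)|=\sum\mu_f f-h$ and evaluate it on each edge. For (3), if no $\mu_f$ is positive then $h$ is negative wherever all members of $F$ are nonnegative. $\square$

Every starting basis below consists of a frame and the constant form $1$. Its only improving edge releases the constant. A run is therefore a sequence of frames: the oracle *offers* a form that is negative at the apex, and the rule exchanges it for a held form with $\mu_f>0$. Each offer is one pivot. On a satisfiable system the run ends only when every form is nonnegative at the apex.

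## 3 Arbitrary Ties

If the negative of each row is also a row, the oracle can refuse an edge by returning the negative of the released row. The rule is then left with control over signs only. We construct a program on which signs do not matter.

Let $\eta_j=(4K)^{-j}$ and $w_j(k)=1+k\eta_j$. Define a digraph on the nodes $0,\dots,D$ with

- *short* arcs $(j-1,j)$ of gains $w_j(0),\dots,w_j(K)$, for $1\le j\le D$, and
- *long* arcs $(j-1,j+1)$ of gains $w_j(k+\frac12)$, for $1\le j<D$ and $0\le k<K$.

A *tree* selects one arc entering each node $j\ge1$. The label $\ell_j$ is the product of the gains on the tree path from $0$ to $j$. A *switch* replaces the arc entering $j$ by an arc $(i,j)$ whose gain $w$ satisfies $w\ell_i>\ell_j$. The following counter resembles the classical bad examples for shortest path labeling (Johnson, 1973).

**Algorithm Sweep$(j)$**

*Given:* A tree of short arcs in which the arc entering $j$ has gain $1$.

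*Purpose:* Make at least $K^{D-j+1}$ switches and end with a tree of short arcs.

For $k=0,\dots,K-1$:

1. If $j<D$, give node $j+1$ the long arc of gain $w_j(k+\frac12)$.
2. Give node $j$ the short arc of gain $w_j(k+1)$.
3. If $j<D$, give node $j+1$ the short arc of gain $1$ and call Sweep$(j+1)$.

Steps 2 and 3 are switches because $w_j$ is increasing. Step 1 is a switch because $w_j(k)\le\frac54$, and so

$$w_j(k)\,w_{j+1}(K)=w_j(k)\left(1+\tfrac14\eta_j\right)<w_j\!\left(k+\tfrac12\right).$$

**Theorem 1** *For all $n\ge2$ and $K\ge1$ there are a program (P) with optimal origin, a starting basis, and an oracle such that at least $K^{n-1}$ pivots are needed to reach an optimal basis, even if nonimproving edges may be selected. The program has at most $(8K+4)(n-1)$ rows, each with at most two nonzero entries.*

**Proof.** Put $y_0=1$. For each arc $(i,j)$ of gain $w$ take the four forms $\pm y_j\pm wy_i$, and add the constant form. This gives $4D(K+1)+4(D-1)K+1\le(8K+4)D$ rows, and only $x=0$ satisfies them all.

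Say that a set of forms *lies over* a tree if it consists of one form for each tree arc. Such a set is triangular, so it is a frame. Whatever the signs, its apex has $|y_j|=\ell_j$ for all $j$.

Start with a frame lying over the tree of short arcs of gain $1$, and consider the sequence of trees generated by Sweep$(1)$. The oracle maintains the following condition:

> One basic form is marked, the edge releasing it is improving, and the other basic forms lie over the current tree.

Initially the constant form is marked.

If the rule releases an unmarked form $f$, the oracle returns $-f$. This is a valid answer, and it changes neither the tree nor the edge releasing the marked form.

Suppose the rule releases the marked form, leaving a frame $F$. Let the next switch introduce the arc $(i,j)$ of gain $w$. Let $f\in F$ be the form of the arc now entering $j$, let $s=\pm1$ be its coefficient on $y_j$, and let $t$ be the sign of $y_i$ at the apex. The oracle returns

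$$h=sy_j-twy_i .$$

This is valid because $h(y_F)\le\ell_j-w\ell_i<0$. The difference $h-f$ involves only variables of index less than $j$, so triangularity gives $\mu_f=1$. By Lemma 1, marking $f$ restores the condition for the next tree.

No basis is optimal while the condition holds, and each switch takes a pivot. $\square$

**Theorem 2** *Let $T(n,m)$ be the number of pivots needed by the best rule against the worst program (P), starting basis, and oracle. For $n\ge2$ and $m\ge20(n-1)$,*

$$\left(\frac{m}{14(n-1)}\right)^{n-1}\le T(n,m)\le\binom m{n-1}\le\left(\frac{3m}{n-1}\right)^{n-1},$$

*whether or not nonimproving edges are allowed.*

**Proof.** Take $K=\lfloor m/(8D)-\frac12\rfloor\ge2$ in Theorem 1 and pad the program with repeated rows. Since $m/D<8K+12\le14K$, the lower bound follows.

The upper bound comes from Boyd's closest ascent rule, whose analysis we recall. Choose $a^0$ in the interior of the cone generated by the starting basis, outside every subspace spanned by $c$ and $n-2$ rows. The segment $[a^0,c)$ then misses every subspace spanned by $n-2$ rows.

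Unless the current basis is optimal, the segment leaves its cone through the relative interior of one facet. Release the row not on that facet. The edge is improving, and any row returned lies on the same side of the facet as $c$. Hence the segment enters the interior of the next cone. It crosses each hyperplane at most once, so no set of $n-1$ rows is retained twice. $\square$

The lower bound needs neither exactly opposite rows nor an oracle with memory. The oracle's strategy rests on finitely many strict inequalities, so it survives a small perturbation that makes every $n$ rows independent. An edge then determines the retained rows. Let the oracle return a row that maximizes the minimax number of pivots still required. This answer depends on $\gamma$ alone, and each pivot lowers the minimax number by at most one.

The *cycle cone* of a graph is defined by $x_e\ge0$ for all edges $e$, and $x_e\le x(C-e)$ for all simple cycles $C$ and $e\in C$.

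**Corollary 1** *At the origin of the cycle cone of the complete graph on $\nu$ nodes, there are an objective, a starting basis, and an oracle for which algorithm Simplex makes $2^{\Omega(\sqrt\nu)}$ pivots under every rule.*

**Proof.** Take $K=2$ in Theorem 1 and scale the $O(n)$ rows to integers of $O(n)$ bits. All the slacks $-ax$ can be computed from $n$ input registers by $O(n^2)$ instructions. Each instruction fills a new register with a copy of an earlier register, or with the sum or difference of two distinct earlier registers. Assign the registers to the edges of a matching. This is possible with $n=\Omega(\sqrt\nu)$.

When the nonmatching variables vanish, each instruction says that an inequality on an alternating cycle of length 4 or 6 is tight. Let $E$ consist of these cycle rows and the nonnegativity rows of the nonmatching edges. The rows of $E$ are independent, and their null space is parametrized by the input registers. On this space the nonnegativity rows of the output registers are the rows of Theorem 1.

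Add $E$ to the starting basis and use the objective $x_0+M\sum_{a\in E}ax$. For large $M$, no improving edge of a basis containing $E$ releases a row of $E$. The other edges lie in the null space, where the objective is $x_0$. The oracle of Theorem 1 therefore forces $2^{n-1}$ pivots. $\square$

## 4 Nonoptimal Vertices

The preceding oracle relies on constraints that contradict one another. On a satisfiable system we need another way to undo the rule's progress. Suppose every held form has a positive coefficient on one variable, the *hub*. Raising the hub then drives other variables down, so that old constraints can be offered again. The oracle cannot choose which variable becomes the hub, but it can force one to appear using only polynomially many forms.

**Lemma 2** *In a satisfiable system let $F$ be the current frame and $G$ another frame. Suppose each member of $F$ is positive at $y_G$ and has a gradient that is a nonnegative combination of the gradients of $G$. Then the oracle can force the frame to become $G$.*

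**Proof.** The oracle offers members of $G$ as long as one is negative at the apex. When none is, every member of $F$ is positive at the apex. The held forms belong to $F\cup G$ and vanish there, so they belong to $G$. $\square$

Let $\tau_1=0$ and $\tau_{r+1}=(D+2)(\tau_r+D)$. Given a round number $r$, a set $V\subseteq\{1,\dots,D\}$, a hub $p\in V$, and an index $j$ with $p\le j\le D$, put $u_i=y_i-\tau_r-j$. Let Star$(j,p)$ consist of the forms

$$u_p,\qquad u_p+ju_i\quad(i\in V,\ i\le j,\ i\ne p),\qquad u_i\quad(i\in V,\ i>j).$$

This is a frame in $\mathbb R^V$ with apex $(\tau_r+j)\mathbf 1$.

**Algorithm Stall$(V)$**

*Given:* A frame consisting of $y_i$ for $i\in V$ and a form $y_i-\text{constant}$ for each $i\notin V$.

*Purpose:* Force at least $K^{|V|}$ pivots, offering only forms in the variables of the nonempty set $V$.

For $r=K(|V|-1)+1,\dots,K|V|$:

1. Set $p=j=\min V$ and force Star$(j,p)$.
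2. While $j<D$:
   - (a) If $j+1\in V$, offer $g+u_{j+1}-1$ for each member $g$ of the star that involves $y_p$, stopping as soon as $u_{j+1}$ is released. If it is never released, set $p=j+1$.
   - (b) Increase $j$ by one and force Star$(j,p)$.
3. Offer $y_p-\tau_{r+1}$, and then offer $y_i$ for each $i\in V-p$.
4. If $|V|>1$, call Stall$(V-p)$.

**Theorem 3** *For all $n\ge2$ and $K\ge1$ there are a program (P) with at most $2Kn^4$ rows and nonoptimal origin, a starting basis, and an oracle for which algorithm Simplex makes at least $K^{n-1}$ pivots under every rule. The entries are integers of $O(Kn\log n)$ bits.*

**Proof.** Take the constant form, the coordinate forms, and all forms that Stall$(\{1,\dots,D\})$ can offer. Start from the coordinate frame. For fixed $r$ and $j$ there are at most $D^2$ star forms in all, since they are shared among the sets $V$. There are at most $D^2$ forms of step 2(a) for each $r$ and $j<D$, and step 3 adds $D$ forms for each $r$. The total is at most $2KD^4+D+1\le2Kn^4$. Every nonconstant form has a nonnegative gradient, so the system is satisfied far along $\mathbf 1$.

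The held forms for $i\notin V$ always have $\mu_f=0$ and are never released. We may therefore verify the steps in $\mathbb R^V$.

In step 1 the star is a translated coordinate frame. Each held form is a coordinate or comes from a round with a smaller number, and so is positive at $(\tau_r+1)\mathbf 1$. Lemma 2 applies.

In step 2(a) both $g$ and $u_{j+1}$ are held. The offered form thus has value $-1$ at the apex, and one of these two must be released. Consider the frame at the end of step 2(a), with $p$ updated, and set aside the forms $u_i$ with $i>j+1$. Each remaining gradient $\alpha$ is nonnegative, is supported on indices at most $j+1$, and satisfies

$$\alpha_p=1,\qquad\sum_{i\ne p}\alpha_i\le j+1.$$

Hence $\alpha$ is a nonnegative combination of the unit vector $e_p$ and the vectors $e_p+(j+1)e_i$, which are gradients of the next star. The forms set aside also have gradients of the next star. Every held form has value at least $1$ at $(\tau_r+j+1)\mathbf 1$. So Lemma 2 applies in step 2(b).

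In step 3 the form $y_p-\tau_{r+1}$ can only replace $u_p$. Afterwards $y_i=-(\tau_r+D)/D<0$ for each $i\in V-p$. Since

$$Dy_i=(u_p+Du_i)-(y_p-\tau_{r+1})+\text{constant},$$

the form $y_i$ can only replace $u_p+Du_i$. The resulting frame is the one required by Stall$(V-p)$.

Each of the $K$ rounds makes at least one pivot and, if $|V|>1$, one recursive call. The bound follows by induction. $\square$

## 5 Largest Pivot

The *largest pivot oracle* returns a row maximizing $a\gamma$, provided this maximum is positive. In terms of frames, it offers a form that is most negative at the apex. This oracle cannot be told which variable is the hub, so the hub must be identified by the apex itself.

We use the following familiar property of supermodular right-hand sides (Edmonds, 1970). Write $y(S)=\sum_{i\in S}y_i$.

**Lemma 3** *Let $N>0$ and suppose $y(S)\ge N|S|^2$ for all $S$. Then the sets for which equality holds form a chain.*

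**Proof.** If $S$ and $T$ are incomparable then $|S\cup T|^2+|S\cap T|^2>|S|^2+|T|^2$, whereas $y(S\cup T)+y(S\cap T)=y(S)+y(T)$. So $S$ and $T$ cannot both give equality. $\square$

**Theorem 4** *For all $n\ge2$ and $K\ge1$ there are a program (P) with at most $Kn2^n$ rows and nonoptimal origin, and a starting basis, for which algorithm Simplex with the largest pivot oracle makes at least $K^{n-1}$ pivots under every rule. The entries have $(Kn)^{O(1)}$ bits.*

**Proof.** Let $N_r=(2D)^{2r}$ and $M_r=N_{r+1}/2$. Group $0$ consists of the coordinate forms, which are the starting frame. For $r=1,\dots,KD$,

- group $2r-1$ consists of $g_S=y(S)-N_r|S|^2$ for all nonempty $S\subseteq\{1,\dots,D\}$, and
- group $2r$ consists of $y_i-M_r$ for all $i$.

The system is satisfiable and has $1+D+KD(2^D-1+D)\le Kn2^n$ rows.

Multiply group $t$ by $\rho^t$. There are finitely many apexes, so for small $\rho>0$ the oracle always offers a most negative member of the first violated group. By Cramer's rule, $\rho$ needs only $(Kn)^{O(1)}$ bits. Positive factors have no other effect, and we suppress them.

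Let $V$ be nonempty. Suppose the frame consists of $y_i$ for $i\in V$ and, for each $i\notin V$, a form $y_i-M_{r(i)}$ with $r(i)>K|V|$. We claim that at least $K^{|V|}$ pivots occur before groups $0,\dots,2K|V|$ are all satisfied. The theorem is the case $V=\{1,\dots,D\}$.

First we show that only forms in the variables of $V$ are offered during this period. Let $i\notin V$, so that $y_i=M_{r(i)}$. The forms of these groups that involve $y_i$ alone are positive. Deleting $i$ from a larger set $S$ decreases $g_S$, because $M_{r(i)}>(2D-1)N_r$. Thus no offered form involves $y_i$, and $y_i-M_{r(i)}$ stays in the frame.

Now fix $r$ with $K(|V|-1)<r\le K|V|$, and consider the first moment at which groups $0,\dots,2r-1$ are all satisfied. The $|V|$ held forms in the variables of $V$ come from these groups. Every coordinate is at least $N_r$, so all forms in groups before $2r-1$ are positive. By Lemma 3 the held forms are $g_{S_1},\dots,g_{S_{|V|}}$, where $S_k=\{\pi_1,\dots,\pi_k\}$ for some ordering $\pi$ of $V$.

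It follows that $y_{\pi_k}=(2k-1)N_r$. With $p=\pi_1$, the oracle offers $y_p-M_r$, which must replace $g_{S_1}$. For $k=2,\dots,|V|$ in turn, consider the identity

$$y_{\pi_k}=g_{S_k}-(y_p-M_r)-\sum_{1<l<k}y_{\pi_l}-(M_r-k^2N_r).$$

Since $M_r>D^2N_r$, the coordinate $y_{\pi_k}$ is negative, and it is the only negative coordinate. It is therefore offered, and by the identity it must replace $g_{S_k}$.

If $|V|>1$, the frame now satisfies the hypothesis for $V-p$, and by induction $K^{|V|-1}$ pivots follow. If $|V|=1$, we count the pivot on $y_p-M_r$. From the moment considered until these pivots are complete, some group numbered at most $2r$ is violated at each pivot. Hence they all precede the corresponding moment for $r+1$. Summing over the $K$ values of $r$ proves the claim. $\square$

For fixed $n$ this gives $\Omega(m^{n-1})$ pivots, so by Theorem 2 the largest pivot oracle is within a constant factor of the worst oracle. With $K=2^n$ it gives $m^{\Omega(\log m)}$ pivots on programs whose encoding length is polynomial in $m$.

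## 6 Least Index

The *least index oracle* offers the first form in a fixed list that is negative at the apex. The last construction fails for it, since it would offer $y_1-M_r$ whichever variable was the hub.

We split the raising of the hub into two pivots. A shallow cut, violated only by the hub, ties the hub to an extra variable $z$. A single form then raises $z$. Each possible hub receives its own copy of the smaller system.

**Lemma 4** *For $K\ge1$, odd $D$, and $0<\delta\le1/D$ there is a list $\mathcal L(D,\delta)$ of fewer than $K(D+2)!$ forms on $\mathbb R^D$, beginning with the coordinates, with the following properties.*

1. *Every gradient $\alpha$ satisfies $\alpha v>0$ for each nonzero $v\ge0$ such that $v_i\ge\delta\sum_jv_j$ for all $i$.*
2. *Every least index run from the coordinate frame has at least $K^{(D+1)/2}$ pivots.*

**Proof.** Property (1) with $v=\mathbf 1$ implies that the list is satisfiable. For $D=1$ take $y,\,y-1,\dots,y-K$.

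We begin the inductive step by defining the list. Let $D=d+1$ with $d\ge2$ even, and call the variables $y_1,\dots,y_d,z$. Put

$$\sigma=z+\sum_iy_i,\qquad W(t)=\{(y,z):z\ge0,\ \sigma>0,\ y_i\ge t\sigma\text{ for all }i\},$$

$$\delta_{K+1}=\frac{\delta}{4d^2},\qquad\delta_r=\frac{\delta_{r+1}}{2d}\quad(1\le r\le K),\qquad\eta=\frac{\delta_1}{d+1}.$$

Let $\mathcal L'=\mathcal L(d-1,\eta/2)$. For $q=1,\dots,d$ put $v^q_i=y_i-q\eta\sigma$. The $q$th *copy* of a form $\beta+\alpha u$ of $\mathcal L'$ is the linear form

$$\varepsilon\beta z+\alpha\,(v^q_i)_{i\ne q}.$$

*Block $q$* consists of $v^q_q$ followed by these copies in order. Its first $d$ members are thus the forms $v^q_i$. Choose $\varepsilon>0$ so small that

- (a) every form of block $q$ is positive on $W((q+\frac12)\eta)$, and
- (b) $\varepsilon\|u\|_\infty\le\eta/4$ for every apex $u$ of a frame of $\mathcal L'$.

To see that (a) is possible, note that on the set in question $v^q_i\ge\eta\sigma/2$ and $\sum_{i\ne q}v^q_i\le\sigma$. Property (1) of $\mathcal L'$ gives positivity for $\varepsilon=0$, and the slice $\sigma=1$ is compact.

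Let $\sigma_r=(3d^2)^r$ and $Z_{K+1}=\sigma_{K+1}$. For $r\le K$ let

$$N_r=\tfrac23(\delta_{r+1}-\delta_r)\sigma_r,\qquad Z_r=(1-d\delta_r)\sigma_r-d^2N_r.$$

Then $\sigma_r/2\le Z_r\le\sigma_r$, and $N_r$ grows by a factor greater than $d$ from one $r$ to the next. *Round $r$* consists of the following forms, in this order:

$$z-Z_r;\qquad g_S=y(S)-|S|\delta_r\sigma-N_r|S|^2\quad(\emptyset\ne S\subseteq\{1,\dots,d\});\qquad L_i=y_i-\delta_{r+1}\sigma\quad(1\le i\le d).$$

The list consists of the coordinates, blocks $1,\dots,d$, rounds $1,\dots,K$, and finally $z-Z_{K+1}$. Its length is at most $K\big(d(d+1)!+2^d+2d+2\big)<K(d+3)!$. A vector as in (1) lies in $W(\delta)$ and has $z>0$, so (1) follows from (a) and $\delta>\delta_{K+1}$.

To prove (2), fix $r\le K$ and consider the first moment at which all forms through the $g_S$ of round $r$ are satisfied. Only these forms have been held so far. At the apex $z\ge Z_r$ and $y_i\ge\delta_r\sigma+N_r$, and summing gives $\sigma>0$. Hence every form preceding round $r$ is positive, the blocks by (a).

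Apply Lemma 3 to the vector $y-\delta_r\sigma\mathbf 1$. It shows that the frame consists of $z-Z_r$ and $g_{S_1},\dots,g_{S_d}$ for a chain $S_k=\{\pi_1,\dots,\pi_k\}$. Put $p=\pi_1$.

We next show that the following $d+1$ pivots are forced. The identity

$$(1-d\delta_r)\sigma=g_{S_d}+z+d^2N_r\tag{$*$}$$

gives $\sigma=\sigma_r$ at the apex, and so $L_{\pi_k}=(2k-\frac52)N_r$. The oracle therefore offers

$$L_p=g_{S_1}-(\delta_{r+1}-\delta_r)\sigma+N_r.$$

By $(*)$, the form $\sigma$ has nonnegative coefficients on the held forms, so $g_{S_1}$ is released.

This pivot moves the amount $N_r/2$ from $y_{\pi_2}$ to $y_p$. The new apex lies between the old apex and the point obtained from it by exchanging these two coordinates. Thus all $g_S$, and with them all earlier forms, remain satisfied. All $L_i$ are now nonnegative as well. The oracle offers $z-Z$, where $Z=Z_{r+1}$, and it replaces $z-Z_r$.

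For $k=2,\dots,d$ in turn, suppose the frame consists of $z-Z$, $L_p$, the forms $y_{\pi_l}$ with $1<l<k$, and $g_{S_k},\dots,g_{S_d}$. We have

$$y_{\pi_k}=g_{S_k}-L_p-\sum_{1<l<k}y_{\pi_l}-(\delta_{r+1}-k\delta_r)\sigma+k^2N_r.$$

By $(*)$, $\sigma\ge Z\ge\frac32d^2\sigma_r$ at the apex. Hence

$$(\delta_{r+1}-k\delta_r)\sigma\ge\tfrac34d^2\delta_{r+1}\sigma_r>d^2N_r,$$

and $y_{\pi_k}<0$. No other coordinate is negative, since $y_p=\delta_{r+1}\sigma$ and $y_{\pi_l}=\delta_r\sigma+(2l-1)N_r$ for $l>k$. So $y_{\pi_k}$ is offered. Only $g_{S_k}$ can have a positive coefficient in its expansion, so $g_{S_k}$ is released. After these pivots the frame consists of $z-Z$, $L_p$, and $y_i$ for $i\ne p$.

We continue to the first moment, from here on, at which the coordinates, blocks $1,\dots,p-1$, and the forms $v^p_i$ are all satisfied. Until then only these linear forms are offered. The form $z-Z$ cannot be released, because the new apex would be the origin, where $z-Z$ is negative, contrary to Lemma 1.

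At this moment the apex lies in $W(p\eta)$, so the coordinates and the earlier blocks are positive. Also $L_p$ and $v^p_p$ cannot both vanish, as $\sigma>0$. The frame therefore consists of $z-Z$, the forms $v^p_i$ for $i\ne p$, and one form $y_p-\kappa\sigma$ with $\kappa\in\{p\eta,\delta_{r+1}\}$.

We conclude by showing that a complete run of $\mathcal L'$ now takes place in block $p$. Suppose the frame consists of $z-Z$, $y_p-\kappa\sigma$, and the copies of a frame of $\mathcal L'$ with apex $u$. This holds initially with the coordinate frame of $\mathcal L'$. Then $(v^p_i)_{i\ne p}=\varepsilon Zu$, so (b) gives $|v^p_i|\le\eta Z/4$ for $i\ne p$. From

$$\big(1-\kappa-(d-1)p\eta\big)\sigma=Z+\sum_{i\ne p}v^p_i$$

we obtain $\sigma\ge Z/2$. The apex thus lies in $W((p-\frac12)\eta)$, and $v^p_p\ge0$. By (a), no form preceding the copies in block $p$ is negative.

The copy $\tilde h$ of a form $h$ has value $\varepsilon Zh(u)$. So if $\mathcal L'$ has a form negative at $u$, the oracle offers the copy of the first such form $h$. If $h=h(u)+\sum\mu_f f$, then

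$$\tilde h=\sum\mu_f\tilde f+\varepsilon h(u)(z-Z)+\text{constant}.$$

As $h(u)<0$, the rule has exactly the choices it would have in $\mathcal L'$. By induction at least $K^{d/2}$ pivots follow.

At each pivot since the moment fixed for round $r$, a form preceding the $g_S$ of any later round is violated. The pivots counted for different $r$ are therefore distinct, and the total is at least $K^{d/2+1}=K^{(D+1)/2}$. $\square$

**Theorem 5** *For all even $n\ge2$ and all $K\ge1$ there are a program (P) with at most $K(n+1)!$ ordered rows and nonoptimal origin, and a starting basis, for which algorithm Simplex with the least index oracle makes at least $K^{n/2}$ pivots under every rule. The entries have $Kn^{O(n)}$ bits.*

**Proof.** Take $\mathcal L(D,1/D)$ and the constant form. It remains to bound the entries. Each level of the recursion divides $\delta$ by an integer of size $n^{O(K)}$, so all of the numbers $\eta,\delta_r,N_r,Z_r$ have $O(Kn\log n)$ bits. Condition (a) need only be checked at the vertices of a simplex, and the apexes in (b) are given by Cramer's rule. Thus each of the $n/2$ levels multiplies the bound on the bit length by $n^{O(1)}$. $\square$

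For fixed even $n$ this gives $\Omega(m^{n/2})$ pivots. With $K=(n+1)!$ we have $K\le m\le K^2$, the encoding length is polynomial in $m$, and the number of pivots is $m^{\Omega(\log m/\log\log m)}$.

## 7 Steepest Ascent

Steepest edge, and with probability 1 closest ascent, are rules for algorithm Simplex. Steepest ascent is not. It finds the point $a^0$ nearest to $c$ in the cone generated by the basis, sends $c-a^0$ to the oracle, and discards a row whose multiplier in $a^0$ is zero. A change of variables nevertheless confines it to edges. Disser and Mosis (2026) use a related device to make Wolfe's method imitate the simplex algorithm.

**Corollary 2** *After an invertible linear change of variables, the pivot bounds of Theorems 3, 4, and 5 also hold for steepest ascent.*

**Proof.** Choose a positive vector $\omega\in\mathbb R^D$ outside the span of every $D-1$ gradients. Call a frame *good* if $\omega$ is a positive combination of its gradients. The coordinate frame is good. Suppose $F$ is good, with multipliers $\lambda_f$, and $h$ is offered. Then

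$$\omega=t\nabla h+\sum_f(\lambda_f-t\mu_f)\nabla f .$$

Increasing $t$ until a coefficient vanishes shows that some improving edge of the new basis retains a good frame.

Translate $\mathbb R^D$ by $R\omega$. This is a linear change of $x$ that preserves the objective and the behavior of the oracles. For large $R$ the apex $y$ of every good frame is a positive combination $\sum\lambda'_f\nabla f$ of its gradients. The row corresponding to $f$ is $a_f=(y\cdot\nabla f,\,-\nabla f)$, so

$$(1+\|y\|^2)\,c=(1,y)+\sum_f\lambda'_fa_f .$$

The edge $(1,y)$ is orthogonal to each $a_f$ and has negative product with the remaining basic row. Thus $a^0=\sum\lambda'_fa_f/(1+\|y\|^2)$, the direction $c-a^0$ is this improving edge, and the row it releases is the only one with multiplier zero. Steepest ascent therefore generates a run of algorithm Simplex. $\square$

## 8 Conclusions

A rule that accepts any blocking constraint can be finite, but in the worst case it must make $(\Theta(m/n))^{n-1}$ pivots at a single vertex once $m\ge20(n-1)$. Closest ascent attains this order, so in Boyd's setting it is optimal up to a factor $2^{O(n)}$. For rules that use improving edges, stalling exponential in the dimension also occurs at nonoptimal vertices with polynomially many constraints. Superpolynomial stalling occurs under the largest pivot and least index tests.

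Several questions remain. We do not know whether $O(n)$ constraints suffice for exponential stalling at a nonoptimal vertex. Our bounds for the two standard oracles use exponentially many constraints, and it is open whether either can force exponentially many pivots with polynomially many constraints. It is also open whether the exponent $n/2$ is best possible for least index.
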